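\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\hA}{\hat{A}}
\newcommand{\tW}{\tilde{W}}
\newcommand{\htheta}{\hat{\Theta}}
\newcommand{\Pdec}{P_{\mathrm{Dec}}}
\newcommand{\Pfa}{P_{\mathrm{FA}}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{\bfseries Deception Time of Learning-based Attacks:\\
A Short Proof for Regular Costs, and Counterexamples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a learning-based attack, an intruder estimates the dynamics of a linear plant with Gaussian noise and then impersonates the plant to the controller. Rangi, Khojasteh and Franceschetti stated matching lower and upper bounds on the expected time needed to detect such an attack, in terms of a time-averaged expected cost $C(n)$. We give a short, self-contained treatment in which both bounds come from one identity between Gaussian densities at a fixed time. The upper bound, an existence statement, is proved as stated and for every control policy. The lower bound is false as stated: it fails for a stable scalar plant with bounded inputs and a constant estimate. We prove it, with the original constant and the original class of detectors, when the cost is \emph{regular}. This means that $C(n)$ is finite and bounded away from zero, and that the realized cost either has a limiting rate, possibly random, or concentrates around a mean that grows without large jumps or long plateaus. If we assume only that $C(n)$ is finite and bounded away from zero and that $C(n+1)/C(n)\to1$, the lower bound still holds along a sequence of error levels tending to zero.
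\end{abstract}

\noindent\textbf{Keywords:} Man-in-the-middle attack, Sequential hypothesis testing, Change of measure

\section{Introduction}

A networked controller knows its plant only through the measurements that reach it. An intruder who takes over the link can therefore damage the plant while reporting that all is well, and the damage grows with the time for which the reports are believed. In the learning-based attacks of \citet{khojasteh}, the intruder first listens to the link to estimate the dynamics, and then produces its reports by simulating the estimate. The estimation error is what eventually gives it away.

The main result of \citet{rangi} is a pair of bounds on the time $T(\epsilon)$ that this takes. Throughout, we write
\[
h=\log(1/\epsilon).
\]
Let $C(n)$ be the expected deception cost averaged over $n$ steps, and let $n_0$ be the last time at which $nC(n)<h$. Their Theorem~1 asserts that every attack and every detector with error probabilities $O(\epsilon\log(1/\epsilon))$ satisfy
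\begin{equation}\label{eq:lower}
\EE[T(\epsilon)]\ \ge\ \frac{h}{C(n_0)}+o(h),\qquad\text{as }\epsilon\to0 .
\end{equation}
Their Theorem~2 asserts that some attack and some detector with error probabilities $O(\epsilon)$ satisfy
\begin{equation}\label{eq:upper}
\EE[T(\epsilon)]\ \le\ \frac{h}{C(n_0+1)}+o(h),\qquad\text{as }\epsilon\to0 .
\end{equation}

We approach both bounds by multiplying the attacker's estimation error by a real number $\lambda$. The log-density of the observations is then a quadratic in $\lambda$. Its leading coefficient is minus the \emph{realized} cost $J_n$, a random variable with mean $nC(n)$. Comparison with a slightly amplified attack shows that no reliable detector is likely to stop before $J_n$ is close to $h$. Comparison with a slightly damped attack shows that Wald's test is unlikely to continue much beyond that point. Both comparisons take place at a deterministic time. They need no Kullback--Leibler (KL) divergence, martingale decomposition, maximal inequality, or limit theorem for the likelihood ratio.

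Our results concern a fixed attack and control policy with finite expected costs. First, we prove \eqref{eq:lower} whenever the cost is regular in the sense of Definition~\ref{def:regular}. This includes every attacker that stops learning with an inexact estimate and faces a linear feedback law, whether or not the loop is stable. Second, we prove \eqref{eq:upper} as stated, with equality and for every control policy. Third, we show that \eqref{eq:lower} holds along a sequence $\epsilon\to0$ as soon as $\liminf C(n)>0$ and $C(n+1)/C(n)\to1$.

Regularity is a hypothesis that the original Theorem~1 does not state, and some such hypothesis is unavoidable. Section~\ref{sec:counter} gives three counterexamples to the unrestricted statement. In the first, \eqref{eq:lower} demands $h/2$ steps, while about $4h/9$ suffice for arbitrarily small $\epsilon$.

The proofs are in the appendices. Appendices~\ref{app:key}--\ref{app:upper} contain the entire proof of the two bounds.

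\section{Related Work}

Learning-based attacks were analyzed for a variance detector by \citet{khojasteh} and for general detectors by \citet{rangi}. Related detection questions in reinforcement learning are studied by \citet{rani}, and the KL rate is used to measure stealth by \citet{bai}. The argument of \citet{rangi} for \eqref{eq:lower} and \eqref{eq:upper} combines the chain rule for KL divergence, two lemmas of \citet{chernoff59}, a martingale decomposition, and the Doob--Kolmogorov inequality. We keep their model and their choice of the sequential probability ratio test (SPRT) of \citet{wald45}, and use none of these steps.

Sequential analysis offers two standard routes to a bound like \eqref{eq:lower}. The entropy route bounds the expected information collected up to the stopping time \citep{wald45,kaufmann,degenne}. It is very short for independent samples, where Wald's equation converts information into time. For Markov data the conversion already requires control of correction terms \citep{sethi}, and in the present model it can fail. The second route covers general dependent data \citep{lai81}; the closest result to our lower bound is Theorem~3.1 of \citet{tartakovsky}. It changes measure at the stopping time and assumes a one-sided law of large numbers, with a deterministic limit, for the running maximum of the log-likelihood ratio. The matching upper bound there assumes complete convergence of the normalized log-likelihood ratio. Both assumptions would still have to be verified for the control loop. Our argument passes directly from the cost to the decision time, so these verifications disappear, and the limiting rate may be random.

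The ingredients are classical. Exponential tilting goes back to \citet{wald44} and \citet{chernoff52}. \citet{balsubramani} uses the tilted family under adaptive sampling, together with H\"older's inequality, to bound error probabilities at a fixed horizon. Comparing two probabilities of one event by H\"older's inequality is the R\'enyi change of measure described by \citet{atar}, and a similar factorization appears in proofs of Novikov's criterion \citep{krylov}. Changing measure at a fixed horizon, on an event where little information has been collected, is an idea of \citet{lairobbins}. \citet{laisiegmund} measure time in an autoregression by the observed information. What we add is the reduction of both deception-time bounds to one such identity, conditions under which \eqref{eq:lower} is true, and the counterexamples.

\section{Problem Setup}

We work in the model of \citet{rangi}. The state $X_k\in\mathbb{R}^M$ evolves as
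\[
X_{k+1}=AX_k+U_k+W_k ,
\]
where $U_0=W_0=0$ and $W_1,W_2,\dots$ are independent $\mathcal N(0,\sigma^2I_M)$ vectors, independent of $X_0$. The controller knows $A$ and receives a signal $Y_k$, which equals $X_k$ when nobody interferes. A \emph{control policy} chooses $U_k$ as a measurable function of $Y_{1:k}=(Y_1,\dots,Y_k)$ and, if desired, of private randomness. We write $\norm{\cdot}$ for the Euclidean norm and $\norm{\cdot}_F$ for the Frobenius norm.

\section{Learning-based Attacks}

An attack in the class $\mathcal A(L)$ has two phases.

\emph{Phase 1: Exploration.} Up to time $L$ the attacker only listens, so that $Y_k=X_k$.

\emph{Phase 2: Exploitation.} Afterwards it drives the plant as it wishes and sends the controller
\[
Y_{k+1}=\hA_kY_k+U_k+\tW_k,\qquad k\ge L .
\]
Here $\tW_k$ is fresh $\mathcal N(0,\sigma^2I_M)$ noise, and the estimate $\hA_k$ is any measurable function of what the attacker has seen by time $k$. The normalized bias of the $k$th report is
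\[
\mu_k=(\hA_{k-1}-A)Y_{k-1}/\sigma,\qquad k>L .
\]

\begin{exmp}\label{ex:frozen}
A \emph{frozen} attack stops learning at time $L$, so that $\hA_k=\hA_L$ for all $k\ge L$. This is the attack that \citet{rangi} use for \eqref{eq:upper}.
\end{exmp}

\begin{exmp}\label{ex:prescribed}
Given numbers $d_k\ge0$ for $k\ge L+2$, the attack with \emph{prescribed costs} uses $\hA_L=A$ and $\hA_{k-1}=A+\sigma\sqrt{2d_k}\,I_M/\norm{Y_{k-1}}$. The denominator is almost surely nonzero, and $\norm{\mu_k}^2/2=d_k$. This attack is tuned to the plant, and serves only for existence statements.
\end{exmp}

Let $Z$ collect $X_0$, $Y_{1:L}$, the private randomness of both parties, and the disturbances that act on the hijacked plant. For $k\ge L$, both $U_k$ and $\hA_k$ are measurable with respect to $\cF_k=\sigma(Z,Y_{L+1:k})$. The law of $Z$ is arbitrary. Our statements can therefore be read either on average over the exploration phase or conditionally on it. In the second reading $\hA_L$ is non-random.

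For real $\lambda$, let $\PP_\lambda$ be the law under which $Z$ has its given distribution and
\begin{equation}\label{eq:family}
Y_k\mid\cF_{k-1}\ \sim\ \mathcal N\big(AY_{k-1}+U_{k-1}+\lambda\sigma\mu_k,\ \sigma^2I_M\big),\qquad k>L .
\end{equation}
Under $\PP_0$ the controller's data have the law of the undisturbed loop, and $\PP_1$ describes the attack. The symbols $\PP$ and $\EE$ without a subscript, and convergence in probability, refer to $\PP_1$.

\subsection{Performance Measures}

\begin{defn}
A \emph{detection strategy} is a stopping time $\tau>L$ for the controller's data, with a decision $\htheta\in\{0,1\}$ taken at that time. The value $1$ declares an attack. The probabilities of deception and of false alarm are
\[
\Pdec=\PP_1(\tau<\infty,\ \htheta=0),\qquad \Pfa=\PP_0(\tau<\infty,\ \htheta=1).
\]
For strategies indexed by an error level $\epsilon$, the \emph{deception time} is $T(\epsilon)=\tau-L-1$.
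\end{defn}

\begin{defn}
The \emph{realized cost}, its mean, and the \emph{expected deception cost} are
\[
J_n=\frac12\sum_{k=L+1}^n\norm{\mu_k}^2,\qquad D(n)=\EE[J_n],\qquad C(n)=\frac{D(n)}{n},
\]
with $J_n=0$ for $n\le L$. We set $n_0=\max\{n>L: D(n)<h\}$.
\end{defn}

We adopt the conventions implicit in this notation. The attack and the control policy do not depend on $\epsilon$, and costs are computed with the loop left running. Moreover, $D(n)$ is finite and tends to infinity, so that $n_0$ exists for small $\epsilon$ and $n_0\to\infty$ as $\epsilon\to0$.

\subsection{Main results}

For a horizon $n>L$, let $p_\lambda$ be the conditional density of $Y_{L+1:n}$ given $Z$ under $\PP_\lambda$, and let $S_n=\log(p_1/p_0)$. The SPRT stops at $\tau^*=\min\{n>L:|S_n|\ge h\}$ and declares an attack if $S_{\tau^*}\ge h$. The controller can run it whenever the estimates $\hA_k$ are functions of its own data, as they are in every use below.

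The first proposition ties the decision time to the realized cost. It is non-asymptotic and needs no regularity.

\begin{proposition}\label{prop:key}
Consider any attack in $\mathcal A(L)$, any control policy, and any $n\ge0$, $h>0$ and $0<q<1$. Every detection strategy satisfies
\begin{equation}\label{eq:early}
\PP(\tau>n)\ \ge\ \PP(J_n\le q^2h)-\Pdec-\big(e^{qh}\Pfa\big)^{1-q}.
\end{equation}
The SPRT has both error probabilities at most $e^{-h}$, and
\begin{equation}\label{eq:late}
\PP(\tau^*>n)\ \le\ \PP(J_n<h/q^2)+e^{-(1-q)^2h/q}.
\end{equation}
\end{proposition}

To reach \eqref{eq:lower}, it remains to replace $J_n$ by its mean. Only this step needs a hypothesis.

\begin{defn}\label{def:regular}
The cost is \emph{regular} if $\liminf_n C(n)>0$ and at least one of the following holds.
\begin{itemize}
\item[(R1)] $J_n/n$ converges in probability to a random variable $\rho$ with values in $[0,\infty]$.
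\item[(R2)] $J_n/D(n)\to1$ in probability (\emph{concentration}); $D(n+1)/D(n)\to1$ (\emph{no jumps}); and $\limsup_n D(\lfloor sn\rfloor)/D(n)<1$ for each $0<s<1$ (\emph{no plateaus}).
\end{itemize}
\end{defn}

\begin{theorem}\label{thm:lower}
Consider any attack in $\mathcal A(L)$ and any control policy with regular cost. If the detection strategies satisfy $\Pdec=O(|\epsilon\log\epsilon|)$ and $\Pfa=O(|\epsilon\log\epsilon|)$, then
\[
\EE[T(\epsilon)]\ \ge\ \frac{\log(1/\epsilon)}{C(n_0)}+o(\log(1/\epsilon)),\qquad\text{as }\epsilon\to0 .
\]
\end{theorem}

The three clauses of (R2) correspond to three steps of the argument in \citet{rangi}. That argument treats $S_n-D(n)$ as a martingale, whereas the martingale is $S_n-J_n$. It ends with a bound in terms of $n_0$, which must then be identified with $h/C(n_0)$. It also uses a margin $\bar c$ as a constant, although $\bar c$ depends on $\epsilon$. Section~\ref{sec:counter} shows that none of the three clauses can be deleted. Condition (R1) adds cases in which the cost does not concentrate at all.

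If $\liminf C(n)=0$ we do not claim \eqref{eq:lower}. Under (R2), the proof then still gives $\EE[T(\epsilon)]\ge(1-o(1))h/C(n_0)$.

For the upper bound we need to integrate \eqref{eq:late} over time, which the next proposition permits.

\begin{proposition}\label{prop:tail}
Consider any control policy, and either an attack with prescribed costs and $\liminf C(n)>0$, or a frozen attack with a non-random estimate $\hA_L\ne A$. Then $\tau^*$ is almost surely finite under $\PP_0$ and $\PP_1$, and along any sequence $h\to\infty$,
\begin{equation}\label{eq:fatou}
\limsup\frac{\EE[\tau^*]}{h}\ \le\ \int_0^\infty\limsup\PP(\tau^*>th)\,dt .
\end{equation}
\end{proposition}

\begin{theorem}\label{thm:upper}
For every control policy and every $0<c<\infty$, there is an attack in $\mathcal A(L)$ with $C(n)\to c$ for which the SPRT satisfies $\Pdec\le\epsilon$, $\Pfa\le\epsilon$ and
\[
\EE[T(\epsilon)]\ =\ \frac{\log(1/\epsilon)}{C(n_0+1)}+o(\log(1/\epsilon)),\qquad\text{as }\epsilon\to0 .
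\]
The SPRT has the same properties for every frozen attack with a non-random estimate $\hA_L\neq A$, under any control policy for which $C(n)\to c$ and $J_n/n\to c$ in probability, with a constant $c\in(0,\infty]$.
\end{theorem}

The remaining two results are not used in the proofs above. The first checks the hypotheses for linear feedback, with no assumption on stability or on the learning algorithm.

\begin{proposition}\label{prop:linear}
For every frozen attack and every feedback law $U_k=-\bar KY_k$, both $J_n/n$ and $\EE[J_n\mid Z]/n$ converge in probability to
\[
\rho=\frac12\sum_{i\ge0}\big\lVert(\hA_L-A)(\hA_L-\bar K)^i\big\rVert_F^2\ \in[0,\infty].
\]
In particular, the cost is regular if $\PP(\hA_L\ne A)>0$. Conditionally on any exploration phase that ends with $\hA_L\ne A$, the second part of Theorem~\ref{thm:upper} applies.
\end{proposition}

The second shows what survives of \eqref{eq:lower} with no assumption on the fluctuations of $J_n$.

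\begin{theorem}\label{thm:sequence}
Consider any attack in $\mathcal A(L)$ and any control policy with $\liminf C(n)>0$. If $\Pdec$ and $\Pfa$ are $O(|\epsilon\log\epsilon|)$, then there is a sequence $\epsilon\to0$ along which
\[
\EE[T(\epsilon)]\ \ge\ \frac{\log(1/\epsilon)}{C(n_0+1)}+o(\log(1/\epsilon)).
\]
If also $C(n+1)/C(n)\to1$, then \eqref{eq:lower} holds along this sequence.
\end{theorem}

\section{Counterexamples}\label{sec:counter}

Each example below has $\liminf C(n)>0$, satisfies two of the three clauses of (R2), and violates \eqref{eq:lower}. The detector is the SPRT, whose error probabilities are at most $\epsilon$. We put $m=j!$ and let $j\to\infty$.

\begin{exmp}[Failure of concentration]\label{ex:coin}
Take $M=1$, $\sigma=1$, $X_0=0$, $A=1/2$, and the frozen estimate $\hA_L=0$. Let $U_k=0$ for $k\le L$, and let $\xi=\mathbf 1\{Y_{L+1}>0\}$, which is a fair coin under attack. For $k>L$ with $i!\le k<(i+1)!$, set
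\[
U_k=\sqrt{23}\ \text{ if $i+\xi$ is even},\qquad U_k=\sqrt7\ \text{ otherwise}.
\]
Given $\xi$, the reports $Y_k$ with $k\ge L+2$ are independent $\mathcal N(U_{k-1},1)$ variables. The costs $\mu_{k+1}^2/2=Y_k^2/8$ have bounded variance and conditional mean $3$ or $1$, and changing $\xi$ exchanges the two values. Hence $D(n)=2n+O(1)$, and \eqref{eq:lower} would give $\EE[T(\epsilon)]\ge h/2+o(h)$.

Let $h=3m$. All but $o(m)$ of the times before $m$ lie in one block, and the next block lasts until $(j+1)m$. By Chebyshev's inequality, for each fixed $t$ the ratio $J_{\lfloor th\rfloor}/h$ differs by a term tending to zero in probability from
\[
\min\{3t,\ t+2/3\}\qquad\text{or}\qquad\max\{t,\ 3t-2/3\},
\]
according to the coin. These functions exceed $1$ for $t>1/3$ and for $t>5/9$, respectively. By \eqref{eq:late} with $q$ close to $1$, the integrand in \eqref{eq:fatou} is at most $1/2$ for $t>1/3$ and vanishes for $t>5/9$. Therefore
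\[
\limsup\frac{\EE[T(\epsilon)]}{h}\ \le\ \frac13+\frac12\cdot\frac29\ =\ \frac49\ <\ \frac12 .
\]
Thus \eqref{eq:lower} can fail even when the expected cost of each step is eventually constant.
\end{exmp}

\begin{exmp}[Jumps]
Prescribe $d_k=k+1$ when $k$ is a factorial and $d_k=1$ otherwise. Then $D(m-1)\sim m$ and $D(m)\sim2m$. For $h=3m/2$ we have $n_0=m-1$ and $C(n_0)\to1$, so the right side of \eqref{eq:lower} is $h+o(h)$. But $\PP(\tau^*>m)\to0$ by \eqref{eq:late}, and \eqref{eq:fatou} gives $\EE[T(\epsilon)]\le 2h/3+o(h)$.
\end{exmp}

\begin{exmp}[Plateaus]
Prescribe $d_k=0$ when $i!<k\le2\cdot i!$ for some $i$, and $d_k=1$ otherwise. For $h=D(m)+1\sim m$ we have $n_0=2m$ and $C(n_0)\to1/2$, so the right side of \eqref{eq:lower} is $2h+o(h)$. Given the past, $S_k-S_{k-1}$ is $\mathcal N(d_k,2d_k)$ under attack. Hence $S_m$ is $\mathcal N(h-1,2h-2)$, and $\PP(\tau^*>m)\le\PP(S_m<h)\to1/2$. For $t>2$ we have $J_{\lfloor th\rfloor}/h\to t-1>1$, so $\PP(\tau^*>th)\to0$ by \eqref{eq:late}. Now \eqref{eq:fatou} gives $\EE[T(\epsilon)]\le3h/2+o(h)$.
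\end{exmp}

\section{Conclusions and Future Directions}

One identity for Gaussian densities relates the deception time to the cost that the attacker actually incurs. It yields the upper bound of \citet{rangi} as stated, and their lower bound for regular costs. Without a hypothesis on the cost, the lower bound is false.

The proofs of Proposition~\ref{prop:key} and Theorem~\ref{thm:lower} use only that $\mu_k$ is determined by the past, so they also apply to nonlinear plants with additive Gaussian noise. We have not examined the results of \citet{rangi} on exploration time and control energy, which are derived from \eqref{eq:lower}. It would be useful to revisit them, and to find the expected deception time for attackers that keep learning so well that $D(n)$ grows only logarithmically.

\appendix

\section{Proof of Proposition~\ref{prop:key}}\label{app:key}

\begin{proof}
Both inequalities are trivial for $n\le L$, so let $n>L$. Integrals are taken against the law of $Z$ times Lebesgue measure. Put $e_k=(Y_k-AY_{k-1}-U_{k-1})/\sigma$. By \eqref{eq:family}, $\log p_\lambda$ equals $-\frac12\sum_{k=L+1}^n\norm{e_k-\lambda\mu_k}^2$ plus a constant. This is a quadratic in $\lambda$ with leading coefficient $-J_n$, and hence
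\begin{equation}\label{eq:identity}
p_0^{1-q}\,p_\lambda^{q}\ =\ p_{q\lambda}\,e^{-q(1-q)\lambda^2J_n}.
\end{equation}

\emph{Any strategy.} The event $E=\{\tau\le n,\ \htheta=1,\ J_n\le q^2h\}$ belongs to $\cF_n$. By \eqref{eq:identity} with $\lambda=1/q$ and H\"older's inequality,
\[
\PP_1(E)=\int_E e^{(1-q)J_n/q}\,p_0^{1-q}\,p_{1/q}^{q}
\ \le\ e^{q(1-q)h}\,\PP_0(E)^{1-q}\,\PP_{1/q}(E)^q
\ \le\ \big(e^{qh}\Pfa\big)^{1-q}.
\]
If $J_n\le q^2h$, then $\tau>n$, or the controller has decided $0$, or $E$ occurs. This proves \eqref{eq:early}.

\emph{The SPRT.} On $\{\tau^*>n\}$ we have $p_1\le e^hp_0$, so \eqref{eq:identity} with $\lambda=1$ gives
\begin{equation}\label{eq:damped}
p_1\ \le\ e^{(1-q)h}\,p_0^{1-q}\,p_1^q\ =\ e^{(1-q)(h-qJ_n)}\,p_q .
\end{equation}
Integrating over $\{\tau^*>n,\ J_n\ge h/q^2\}$ proves \eqref{eq:late}. On $\{\tau^*=n,\ \htheta=1\}$ we have $p_0\le e^{-h}p_1$. Integrating and summing over $n$ gives $\Pfa\le e^{-h}$, and $\Pdec\le e^{-h}$ follows symmetrically.
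\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
The error probabilities are $O(he^{-h})$. For each fixed $q$, inequality \eqref{eq:early} therefore reads
\begin{equation}\label{eq:earlyo}
\PP(\tau>n)\ \ge\ \PP(J_n\le q^2h)-o(1),\qquad\text{uniformly in }n .
\end{equation}
Since $L$ is fixed, it suffices to bound $\EE[\tau]$.

\emph{Under (R1).} Fix $t>0$ and take $n=\lfloor th\rfloor$, so that $J_n/h\to t\rho$ in probability. Applying \eqref{eq:earlyo} and then letting $q\uparrow1$ gives $\liminf\PP(\tau>th)\ge\PP(t\rho<1)$. Now use $\EE[\tau]/h=\int_0^\infty\PP(\tau>th)\,dt$ and, in turn, Fatou's lemma, Jensen's inequality and Fatou's lemma again:
\[
\liminf\frac{\EE[\tau]}{h}\ \ge\ \int_0^\infty\PP(t\rho<1)\,dt\ =\ \EE\Big[\frac1\rho\Big]\ \ge\ \frac1{\EE[\rho]}\ \ge\ \frac{1}{\liminf_n C(n)} .
\]
Here $1/0=\infty$ and $1/\infty=0$. The last quantity is finite and at least $\limsup 1/C(n_0)$, which proves \eqref{eq:lower}.

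\emph{Under (R2).} Fix $0<s<1$, take $n=\lfloor sn_0\rfloor$, and choose $q<1$ with $q^2>\limsup D(n)/D(n_0)$. Since $D(n_0)<h$, concentration gives $\PP(J_n\le q^2h)\to1$. Thus $\PP(\tau>sn_0)\to1$ by \eqref{eq:earlyo}, and as $s$ is arbitrary, $\EE[\tau]\ge(1-o(1))n_0$. Finally, $D(n_0)<h\le D(n_0+1)$ and the absence of jumps give $n_0=D(n_0)/C(n_0)\sim h/C(n_0)$. This proves \eqref{eq:lower}, because $1/C(n_0)$ is bounded.
\end{proof}

\section{Proofs of Proposition~\ref{prop:tail} and Theorem~\ref{thm:upper}}\label{app:upper}

\begin{proof}[Proof of Proposition~\ref{prop:tail}]
We first show that $\EE_{1/2}[e^{-J_n/4}]=O(e^{-bn})$ for some $b>0$. For prescribed costs this is immediate, since $J_n=D(n)$. For a frozen attack we use the fact that every Gaussian vector $G$ satisfies
\begin{equation}\label{eq:gauss}
\EE\big[e^{-\norm G^2}\big]\ \le\ \big(1+2\,\EE\norm G^2\big)^{-1/2}.
\end{equation}
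Indeed, after a rotation the coordinates are independent. An $\mathcal N(a,v)$ coordinate contributes the factor $(1+2v)^{-1/2}e^{-a^2/(1+2v)}\le(1+2v+2a^2)^{-1/2}$, and $\prod(1+x_i)\ge1+\sum x_i$ for $x_i\ge0$.

Let $\Delta=\hA_L-A$ and $k\ge L+2$. Under $\PP_{1/2}$ and given $\cF_{k-2}$, the cost $J_{k-1}$ is known and $\mu_k$ is Gaussian with covariance $\Delta\Delta^T$. By \eqref{eq:gauss},
\[
\EE_{1/2}\big[e^{-J_k/4}\big]\ \le\ \big(1+\norm\Delta_F^2/4\big)^{-1/2}\,\EE_{1/2}\big[e^{-J_{k-1}/4}\big],
\]
which gives the geometric decay.

Integrating \eqref{eq:damped} with $q=1/2$ now yields $\PP(\tau^*>n)=O(e^{h/2-bn})$. The same bound holds under $\PP_0$, since also $p_0\le e^hp_1$ on $\{\tau^*>n\}$. Hence $\tau^*$ is almost surely finite under both laws. For $t\ge1/b$ we get $\PP(\tau^*>th)=O(e^{-bt/2})$, uniformly in $h\ge1$. The integrands in $\EE[\tau^*]/h=\int_0^\infty\PP(\tau^*>th)\,dt$ thus have an integrable majorant, and the reverse Fatou lemma gives \eqref{eq:fatou}.
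\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For the first assertion take the prescribed costs $d_k=c$, so that $J_n=c(n-L-1)$ for $n>L$. In both assertions, then, $C(n)\to c$, $J_n/n\to c$ in probability, and Proposition~\ref{prop:tail} applies. The error bounds are part of Proposition~\ref{prop:key}.

For $t>1/c$, choose $q<1$ with $q^2tc>1$. Then \eqref{eq:late} with $n=\lfloor th\rfloor$ gives $\PP(\tau^*>th)\to0$. By \eqref{eq:fatou}, $\EE[T(\epsilon)]\le h/c+o(h)$, and Theorem~\ref{thm:lower} gives the opposite inequality. It remains to note that $1/C(n_0+1)\to1/c$.
\end{proof}

\section{Proof of Proposition~\ref{prop:linear}}

\begin{proof}
Let $\Delta=\hA_L-A$ and $F=\hA_L-\bar K$. By bounded convergence, it suffices to prove the two limits conditionally on $Z$. The vectors
\[
\sigma\mu_{L+1+j}=\Delta F^jY_L+\sum_{i=0}^{j-1}\Delta F^i\,\tW_{L+j-1-i},\qquad j\ge0,
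\]
are then jointly Gaussian. If $\rho<\infty$, then $\Delta F^j\to0$. So in all cases $\EE\norm{\mu_k}^2/2\to\rho$, and hence $\EE[J_n]/n\to\rho$.

If $\rho=\infty$, then \eqref{eq:gauss} gives $\EE[e^{-J_n/n}]\le(1+2\EE[J_n]/n)^{-1/2}\to0$, so $J_n/n\to\infty$ in probability.

If $\rho<\infty$, consider the space spanned by the rows of all the matrices $\Delta F^i$. It is invariant under right multiplication by $F$, and the powers of $F$ tend to zero on it. Hence $\Delta F^i$ decays geometrically. The means of the $\mu_k$ are therefore bounded, and the cross-covariance of $\mu_k$ and $\mu_l$ decays geometrically in $|k-l|$. For jointly Gaussian vectors with means $a,a'$ and cross-covariance $\Sigma$, the squared norms have covariance $2\norm\Sigma_F^2+4a^T\Sigma a'$. Thus $\operatorname{Var}(J_n)=O(n)$, and Chebyshev's inequality gives $J_n/n\to\rho$ in probability.

Without the conditioning, Fatou's lemma gives $\liminf C(n)\ge\EE[\rho]\ge\EE\norm\Delta_F^2/2$. This is positive when $\PP(\hA_L\ne A)>0$, so the cost is then regular.
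\end{proof}

\section{Proof of Theorem~\ref{thm:sequence}}

\begin{proof}
Let $N(h)$ be the number of integers $n\ge0$ with $D(n)<h$. For large $h$ we have $N(h)=n_0+1\ge h/C(n_0+1)$. Since $\liminf C(n)>0$, we also have $N(h)\le Bh$ for a constant $B$. If the first claim fails, there are therefore $\delta>0$ and $h_0$ such that $\EE[\tau]\le N(h)-\delta h$ for all $h\ge h_0$.

Fix $q$ and a large $H$. The last two terms of \eqref{eq:early} decay exponentially in $h$, so after enlarging $h_0$ their sum is bounded by an integrable function $\eta(h)$. Summing \eqref{eq:early} over $0\le n<N(H)$ gives
\begin{equation}\label{eq:sum}
N(h)-\delta h\ \ge\ \sum_{n<N(H)}\PP(J_n\le q^2h)-BH\eta(h),\qquad h\ge h_0 .
\end{equation}
Each $n<N(H)$ has $D(n)<H$, and so
\[
\int_0^H\PP(J_n\le q^2h)\,dh\ =\ \EE\big[(H-J_n/q^2)_+\big]\ \ge\ H-D(n)/q^2\ \ge\ H-D(n)-(q^{-2}-1)H .
\]
Also, $\sum_{n<N(H)}(H-D(n))=\int_0^HN(h)\,dh$. Now integrate \eqref{eq:sum} over $[h_0,H]$. Extending the integrals to $[0,H]$ costs $O(H)$, and the two integrals of $N$ cancel, leaving
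\[
\delta H^2/2\ \le\ (q^{-2}-1)BH^2+O(H).
\]
Dividing by $H^2$ and letting first $H\to\infty$ and then $q\uparrow1$ gives $\delta\le0$, a contradiction.

If also $C(n+1)/C(n)\to1$, then $1/C(n_0+1)-1/C(n_0)\to0$, because $1/C(n)$ is bounded for large $n$. This proves the second claim.
\end{proof}

\end{document}
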